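# The Minimax Cost of Spill-over from Weak Factors in Martingale Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tsang and Dai (2020) remove the bias that omitted predictors cause in selected regression coefficients by estimating common factors and projecting them out. We ask whether the factors have to be estimable for this bias to be removable, and show that they do not. Suppose that $q\ge n$ omitted predictors have dense coefficients, spherical normal idiosyncratic components, and $r$ factors of strengths $s_1,\ldots,s_r$. The minimax rate for a retained coefficient is then $n^{-1/2}\prod_i\max\{1,q/(ns_i^2)\}$, capped at one. We also find the sharp additional term for a range of nonspherical idiosyncratic covariances, which includes all well-conditioned ones when $q\ge n^2$. One explicit estimator attains these rates without knowing the strengths or the exact number of factors. It allows martingale errors and lagged responses, and it is consistent in a region where principal components remove none of the bias.

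## 1. Introduction

Let a response and $p>n$ predictors be related by
$$y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\ldots,n,\tag{1.1}$$
where the errors are martingale differences. We want to estimate the coefficients in a set $J$ of fixed size $m$, which may contain lagged responses. Collect the other $q=p-m$ predictors in $\mathbf Z=\mathbf X_{J^c}$, and put $\boldsymbol\eta=\boldsymbol\beta_{J^c}$. When these predictors follow a model with $r$ factors,
$$\mathbf Y=\mathbf X_J\boldsymbol\beta_J+\mathbf Z\boldsymbol\eta+\boldsymbol\varepsilon,\qquad \mathbf Z=\mathbf F\Lambda^T+\mathbf E.\tag{1.2}$$

Least squares on $\mathbf X_J$ alone is biased, because $\mathbf X_J$ and $\mathbf Z\boldsymbol\eta$ share the factors. This is the *spill-over effect* studied by Tsang and Dai (2020). They estimate $\mathbf F$ by principal components, following Bai and Ng (2002), and project it out. They obtain the rate $n^{-1/2}$ when $\Lambda^T\Lambda$ is of order $p$ and $\sum_j|\beta_j|$ is bounded.

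How strong must the factors be for their spill-over to be removable by any method? To isolate what the factor structure contributes, we bound only the Euclidean norm of $\boldsymbol\beta$, so that sparse regression is unavailable. Define the *strengths* $s_1\ge\cdots\ge s_r\ge1$ as the eigenvalues of $I+\Lambda^T\Lambda$. Let $\delta$ bound the distance, in operator norm, from the idiosyncratic covariance to a multiple of the identity. For $\delta$ at most of order $\min(1,\sqrt q/n)$, we prove that the minimax rate for $\beta_j$, $j\in J$, is $\min(1,\rho_n)$, where
$$\rho_n=\frac{\Pi_n}{\sqrt n}+\frac{\delta}{\sqrt{s_r}},\qquad \Pi_n=\prod_{i=1}^r\max\Big(1,\frac{q}{ns_i^2}\Big).\tag{1.3}$$
For $r=0$, read $\rho_n=n^{-1/2}$. The formula exhibits two effects, which we describe for $\delta=0$.

**Strength effect.** The order $\sqrt{q/n}$ is the spectral threshold, below which principal components lose track of a factor; see Baik, Ben Arous and Péché (2005), Paul (2007) and Onatski (2012). By (1.3), this is the threshold for *root-$n$* estimation of $\beta_j$. Consistency requires polynomially less. With $r$ factors of equal strength $s$, it is possible if and only if
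$$s\gg n^{-1/(4r)}\sqrt{q/n}.\tag{1.4}$$

**Number effect.** The costs of the factors below the threshold multiply, so the weakest factor does not determine the rate. For example, let $q=n^2$ and let every factor have strength $n^{2/5}$. The optimal rate is $n^{-3/10}$ with one factor and $n^{-1/10}$ with two. With three, no uniformly consistent estimator exists. If nothing is assumed about the strengths, consistency is possible exactly when $q\ll n^{1+1/(2r)}$.

The weak-factor theory of Bai and Ng (2023) requires, in our notation, $s_r\gg q/n$. The doubly debiased lasso of Guo, Ćevid and Bühlmann (2022) requires at least this strength, together with sparsity. Fan and Liao (2022) replace principal components by given weights that are correlated with the loadings. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow arbitrarily weak factors in a different problem, where one slope is shared by all cells of a panel.

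The closest earlier results concern the residual variance of a dense regression with unknown design covariance. Verzelen and Gassiat (2018) prove an impossibility theorem for that problem. Kong and Valiant (2018) give moment estimators and sample complexity bounds for covariances of bounded norm. Neither gives a rate in terms of the number and strengths of factors, and to our knowledge (1.3) is new.

Section 2 presents the estimator and its rate. Section 3 gives the matching lower bound and the resulting confidence intervals. Section 4 compares the estimator with existing methods, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. $\boldsymbol\beta_J$ estimation without factor estimation

In this section $J$ is nonrandom. The numbers $m$, $M$ and a known upper bound $k$ on $r$ are fixed. Everything else may vary with $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $t$th rows of $\mathbf X_J,\mathbf Z,\mathbf F,\mathbf E$ are $x_{tJ}^T,z_t^T,f_t^T,e_t^T$.

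### 2.1 Assumptions

**Assumption A** (Design)

- A1. Model (1.2) holds with $q\ge n$, $r\le k$ and nonrandom $\Lambda$. The $e_t$ are i.i.d. $N(0,\Psi)$.
- A2. The eigenvalues of $\Psi$ lie in $[1/M,M]$. For some $\psi$, $\|\Psi-\psi I\|\le\delta\le M\min(1,\sqrt q/n)$.
- A3. Each of $\|\boldsymbol\beta\|$, $Ey_t^2$, $E\|x_{tJ}\|^4$, $E\|f_t\|^4$ and $E\varepsilon_t^4$ is at most $M$.

When $q\ge n^2$, A2 allows every $\Psi$ with eigenvalues in $[1/M,M]$. No upper or lower bound is placed on $\Lambda$.

**Assumption B** (Serial dependence)

- B1. There is a $\sigma$-field $\mathcal G$, independent of $\mathbf E$, such that $\mathbf F$ is $\mathcal G$-measurable and $(x_{tJ},\varepsilon_t)$ is measurable with respect to $\mathcal G\vee\sigma(\boldsymbol\eta^Te_u:u<t)$.
- B2. The error $\varepsilon_t$ has mean zero given $(x_{uJ},f_u,e_u)_{u\le t}$ and $(\varepsilon_u)_{u<t}$.

**Assumption C** (Retained predictors)

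With probability tending to one, $n^{-1}[\mathbf X_J,\mathbf F]^T[\mathbf X_J,\mathbf F]\succeq I/M$.

**Example 1.** Take stationary Gaussian autoregressive factors, GARCH errors with finite fourth moment, and i.i.d. normal idiosyncratic components, with the three families mutually independent. Let $J$ contain some factor-driven predictors and $y_{t-1}$, whose coefficient is less than one in absolute value. Then B1 holds with $\mathcal G$ generated by $y_0$, the factors, the errors and the retained idiosyncratic components. In this way the assumptions cover the simulation designs of Tsang and Dai (2020), conditionally on the loadings and with the lagged response in $J$. All of those designs have $\delta=0$.

### 2.2 The estimator

Let $V$ be a $q\times r$ matrix of left singular vectors of $\Lambda$, and let $\mathbf P_*$ project onto the columns of $\mathbf ZV$. An oracle who knew $V$ would regress $\mathbf Y$ on $[\mathbf X_J,\mathbf ZV]$. This regression uses only the inner products
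$$S(a,b)=n^{-1}a^T(I-\mathbf P_*)b,$$
where $a$ is a column of $\mathbf X_J$, and $b$ is either such a column or $\mathbf Y$.

Although $\mathbf P_*$ may not be estimable, $S(a,b)$ is the value at zero of a rational function of degree at most $r$. The resolvent of $\mathbf Z\mathbf Z^T$ estimates that function at complex points with error $O_p(n^{-1/2})$, whatever the strengths are. Algorithm 1 extrapolates these values to zero.

> **Algorithm 1** (Adjusted inner product)
>
> **INPUT:** $\mathbf Z$ and $a,b\in\mathbb R^n$.
>
> **Step 1.** Compute the eigenvalues $\ell_1\ge\cdots\ge\ell_n$ of $\mathbf Z\mathbf Z^T$. Put
> $$d=\ell_{k+1}-\ell_n+\sqrt{nq},\qquad H=(\mathbf Z\mathbf Z^T-\ell_nI)/d,\qquad h_i=(\ell_i-\ell_n)/d.$$
>
> **Step 2.** For $l=1,\ldots,2k+1$, put $\zeta_l=2l\sqrt{-1}$ and
> $$\omega_l=\Big(\frac1{n-k}\sum_{i>k}\frac1{\zeta_l-h_i}\Big)^{-1},\qquad \hat R_l=\frac{\omega_l}{n}\,a^T(\zeta_lI-H)^{-1}b.$$
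>
> **Step 3.** Among real polynomials $P,Q$ of degree at most $k$ with $Q(0)=1$, find the minimizer $(\hat P,\hat Q)$ of
> $$\sum_l|Q(\omega_l)\hat R_l-P(\omega_l)|^2+\frac1n\sum_l|Q(\omega_l)|^2.$$
>
> **OUTPUT:** $\hat S(a,b)=\hat P(0)$.

Step 3 is a linear least squares problem in $2k+1$ unknowns. Its penalty is what makes the method adapt to $r$ and to the strengths.

> **Algorithm 2** ($\boldsymbol\beta_J$ estimation)
>
> **INPUT:** $\mathbf X$, $\mathbf Y$, $J$.
>
> **Step 1.** Use Algorithm 1 to compute $\hat S_{XX}=(\hat S(\mathbf X_i,\mathbf X_j))_{i,j\in J}$ and $\hat S_{XY}=(\hat S(\mathbf X_i,\mathbf Y))_{i\in J}$.
>
> **OUTPUT:** $\hat{\boldsymbol\beta}_J=\hat S_{XX}^{-1}\hat S_{XY}$, or zero if $\hat S_{XX}$ is singular.

**Theorem 1.** *For every $\alpha>0$ there is a constant $C_\alpha$, depending only on $\alpha,m,k,M$, with the following property. Along any sequence of models satisfying Assumptions A to C with $\rho_n\to0$,*
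$$\limsup_{n\to\infty}\Pr\big(\|\hat{\boldsymbol\beta}_J-\boldsymbol\beta_J\|>C_\alpha\rho_n\big)\le\alpha.$$

The estimator uses none of $r$, $s_i$, $\psi$ or $\delta$. The strengths may coincide, and pervasive factors may be present alongside very weak ones.

## 3. Optimality and confidence intervals

### 3.1 Lower bound

The lower bound already holds for i.i.d. normal data in which the retained predictors also follow the factor model. Given $s=(s_1,\ldots,s_r)$ and $\delta$, let $\mathcal P(s,\delta)$ consist of the models that satisfy Assumption A and the following conditions.

- The rows are i.i.d., with $x_{tJ}=\Lambda_Jf_t+e_{tJ}$ and $f_t\sim N(0,I_r)$.
- The variables $f_t,e_t,e_{tJ},\varepsilon_t$ are independent, centered and normal. The covariance matrix of $(x_{tJ},f_t,\varepsilon_t)$ is at least $2I/M$.
- The $i$th strength lies in $[s_i,Ms_i]$ for every $i$.

These models satisfy Assumptions B and C. Hence Theorem 1 applies uniformly on $\mathcal P(s,\delta)$, with $\rho_n$ computed from $s$ and $\delta$.

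**Theorem 2.** *For all $m,r\ge1$ there are positive constants $M,c,n_0$ such that the following holds. Let $n\ge n_0$, $q\ge n$, $s_1\ge\cdots\ge s_r\ge1$, $0\le\delta\le\min(1,\sqrt q/n)$ and $j\in J$.*

*(i) Every estimator of $\beta_j$ has error at least $c\min(1,\rho_n)$, with probability at least $3/8$, under some model in $\mathcal P(s,\delta)$.*

*(ii) Every interval that covers $\beta_j$ with probability at least $3/4$ throughout $\mathcal P(s,\delta)$ has length at least $c\min(1,\rho_n)$, with probability at least $1/4$, under some model in $\mathcal P(s,\delta)$.*

Thus both terms of (1.3) are sharp, with no logarithmic gap. When $q\ge n^2$, the condition $\Pi_n/\sqrt n\to0$ forces $s_r\to\infty$. In that range the consistency threshold (1.4) therefore remains exact for arbitrary well-conditioned $\Psi$.

### 3.2 Intervals for selected coefficients

**Theorem 3.** *Let $\hat J$, of size $m$, be selected by any rule from an independent training sample. Suppose that Assumptions A to C hold along every sequence of sets $J$ of size $m$, with $\rho_n\le\bar\rho_n$ for a known sequence $\bar\rho_n\to0$. Apply Algorithm 2 with $J=\hat J$. Then*
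$$\liminf_{n\to\infty}\ \min_j\ \Pr\big(|\hat\beta_j-\beta_j|\le C_\alpha\bar\rho_n\mid j\in\hat J\big)\ge1-\alpha,$$
*where the minimum is over all $j$ with positive probability of selection.*

For $\delta=0$, the bound $\bar\rho_n=n^{-1/2}(q/n)^k$ needs no information about the strengths. By Theorem 2(ii), that order cannot be improved even when $J$ is fixed in advance.

## 4. Comparison with existing methods

**Principal component adjustment.** Let $\hat{\mathbf P}$ project onto at most $k$ orthonormal eigenvectors of $\mathbf X\mathbf X^T$, chosen in any way. The estimator of Tsang and Dai (2020) has the form
$$\tilde{\boldsymbol\beta}_J=\{\mathbf X_J^T(I-\hat{\mathbf P})\mathbf X_J\}^{-1}\mathbf X_J^T(I-\hat{\mathbf P})\mathbf Y.$$
The next result is a consequence of the familiar spectral transition. We record it to make the comparison precise.

**Theorem 4.** *Under Assumptions A to C with $\Psi=I$ and $s_1=o(\sqrt{q/n})$,*
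$$\tilde{\boldsymbol\beta}_J-(\mathbf X_J^T\mathbf X_J)^{-1}\mathbf X_J^T\mathbf Y\to0\quad\text{in probability}.$$

**Example 2.** Take $m=r=1$, $q=n^2$, $\|\Lambda\|^2=n^{2/5}$, $\boldsymbol\eta=\Lambda/\|\Lambda\|^2$ and $x_{tJ}=f_t+e_{tJ}$. Let all factors, idiosyncratic components and errors be independent standard normal. The error of $\tilde{\boldsymbol\beta}_J$ then tends to $1/2$, while that of $\hat{\boldsymbol\beta}_J$ is $O_p(n^{-3/10})$.

**Moment methods.** Kong and Valiant (2018) combine unbiased moment estimates with a polynomial approximation to the inverse covariance. For bounded strengths, $n^{-1/2}(q/n)^r$ is the size of their error bound for the $2r$th such estimate. Their approximation error does not vanish at a fixed degree, and it grows with the norm of the covariance. Algorithm 1 fits a rational function of the exact form, and its bounds are uniform in the largest strength.

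**Sources of the techniques.** The resolvent identity behind Step 2 is standard for finite-rank perturbations of invariant random matrices; see Benaych-Georges and Nadakuditi (2011). Linearized rational fitting goes back to Levy (1959). Wu and Yang (2020) use polynomial interpolation to compare discrete measures with similar moments. The use in lower bounds of moment-matched mixtures over finite-rank perturbations of the precision matrix comes from Verzelen and Gassiat (2018). Lemma 5 below is a version of that device for unequal, diverging strengths.

## 5. Concluding Remarks

Spill-over can be removed at the parametric rate down to the spectral threshold, and consistently well below it. Each factor below the threshold multiplies the first term of (1.3) by $q/(ns_i^2)$.

Our assumptions on the coefficients and the strengths are weaker than those of Tsang and Dai (2020). However, we keep $m$ fixed, and we require the omitted idiosyncratic components to be normal and serially independent. The lower bound uses dense coefficients and does not apply to their $\ell_1$ ball. The range $\delta\gg\sqrt q/n$, which arises only when $q\ll n^2$, remains open.

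The intervals of Theorem 3 are optimal in order only. They require a bound on $\rho_n$ and an independent selection sample. The constant in our proof grows quickly with $k$, and we have not studied finite-sample performance. Calibrating the intervals by resampling would be a useful next step.

## 6. Appendix

Constants, including those implicit in $O_p$, depend only on $m,k,M$ and the probability level. In the proof of Theorem 2 they depend only on $m$ and $r$. We often omit identity matrices in resolvents. We use repeatedly that $\|(\zeta-A)^{-1}\|\le1/\operatorname{Im}\zeta$ for real symmetric $A$ and $\operatorname{Im}\zeta>0$.

**Lemma 1.** *(i) The nodes in Algorithm 1 satisfy $\operatorname{Im}\omega_l\ge1$, $|\omega_l|\le4k+3$, and $|\omega_l-\omega_{l'}|\ge1$ for $l\ne l'$.*

*(ii) Let $P,Q$ be real polynomials of degree at most $k$, with $Q(0)=1$ and all $Q(\omega_l)\neq0$. If $|\hat R_l-P(\omega_l)/Q(\omega_l)|\le\epsilon$ for all $l$, then*
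$$|\hat P(0)-P(0)|\le Cn^{-1/2}(1+n\epsilon^2)\,|Q|_*^2,\qquad |Q|_*^2=\sum_l|Q(\omega_l)|^2.$$

*Proof.* (i) For $i>k$, the number $h_i$ lies in the closed disc $\mathcal D$ with diameter $[0,1]$. Since $\zeta_l\notin\mathcal D$, the map $x\mapsto1/(\zeta_l-x)$ sends $\mathcal D$ onto a disc, which is convex. Hence $\omega_l\in\zeta_l-\mathcal D$, and the three bounds follow.

(ii) The criterion in Step 3, evaluated at $(P,Q)$, is at most $L^2=(\epsilon^2+1/n)|Q|_*^2$. The minimizer therefore satisfies
$$|\hat Q(\omega_l)\hat R_l-\hat P(\omega_l)|\le L,\qquad|\hat Q(\omega_l)|\le\sqrt n\,L.$$
The polynomial $\Phi=\hat PQ-P\hat Q$ has degree at most $2k$, and
$$|\Phi(\omega_l)|\le|Q|_*\,L(1+\sqrt n\,\epsilon)\le\sqrt2\,n^{-1/2}(1+n\epsilon^2)|Q|_*^2.$$
By (i) and Lagrange interpolation at the $2k+1$ nodes, $|\Phi(0)|\le C\max_l|\Phi(\omega_l)|$. Finally, $\Phi(0)=\hat P(0)-P(0)$. ∎

**Lemma 2.** *Let $W=GG^T$, where the $n$ rows of $G$ are i.i.d. $N(0,\Gamma)$.*

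*(i) With probability at least $1-2e^{-n}$,*
$$\|W-\operatorname{tr}(\Gamma)I\|\le16(\sqrt n\|\Gamma\|_F+n\|\Gamma\|).$$

*(ii) Let $U$ be independent of $W$ and have at most $k+3$ orthonormal columns. Put $\mathcal R=\{\zeta-(W-\ell I)/d\}^{-1}$. Then*
$$\sup_{\ell\in\mathbb R,\ d>0,\ \operatorname{Im}\zeta\ge1}\big\|U^T\mathcal RU-n^{-1}\operatorname{tr}(\mathcal R)I\big\|=O_p(n^{-1/2}).$$

*Proof.* (i) For a unit vector $u$ we have $G^Tu\sim N(0,\Gamma)$. Lemma 1 of Laurent and Massart (2000) gives
$$\Pr\big(|u^TWu-\operatorname{tr}\Gamma|>2\|\Gamma\|_F\sqrt x+2\|\Gamma\|x\big)\le2e^{-x}.$$
Take $x=4n$ and a union bound over a $1/4$-net of the sphere with at most $9^n$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net.

(ii) By orthogonal invariance we may write $W=O\operatorname{diag}(w_1,\ldots,w_n)O^T$, with ordered $w_i$ and an independent Haar matrix $O$. For a unit vector $u$, the squared coordinates of $O^Tu$ are distributed as $g_i^2/\sum_tg_t^2$, with $g_i$ i.i.d. standard normal. Kolmogorov's maximal inequality gives
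$$D_u=\max_{j\le n}\Big|\sum_{i\le j}\{(O^Tu)_i^2-1/n\}\Big|=O_p(n^{-1/2}).$$
The function $w\mapsto\{\zeta-(w-\ell)/d\}^{-1}$ has total variation $\pi/\operatorname{Im}\zeta$ on $\mathbb R$. Summation by parts therefore gives $|u^T\mathcal Ru-n^{-1}\operatorname{tr}\mathcal R|\le\pi D_u$, simultaneously in $\ell,d,\zeta$. Apply this to the columns of $U$ and their normalized pairwise sums, and use $\mathcal R^T=\mathcal R$. ∎

For the next two lemmas, rotate $f_t$ so that $\Lambda=V(D-I)^{1/2}$ with $D=\operatorname{diag}(s_i)$. Choose a unit vector $v$ orthogonal to $V$ such that $\boldsymbol\eta$ lies in the span of $\bar V=[V,v]$. Put
$$g=\mathbf Zv=\mathbf Ev,\qquad \Xi=\mathbf ZVD^{-1/2},\qquad A=\mathbf ZVV^T\mathbf Z^T/d=\Xi D\Xi^T/d.$$
Define $S_{XX}$ and $S_{XY}$ from $S$ as in Algorithm 2.

**Lemma 3.** *Under Assumptions A to C, with probability tending to one, $\Xi^T\Xi/n\succeq I/(2M)$ and $S_{XX}\succeq I/(2M)$. Moreover,*
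$$\|\mathbf X_J^Tg\|=O_p(\sqrt n),\qquad\|\mathbf P_*g\|=O_p\big(1+\delta\sqrt{n/s_r}\big),$$
$$\|S_{XY}-S_{XX}\boldsymbol\beta_J\|=O_p\big(n^{-1/2}+\delta/\sqrt{s_r}\big).$$

*Proof.* By B1, $[\mathbf X_J,\mathbf F]^T\mathbf E\bar V$ is a sum of martingale differences with bounded second moments, so it is $O_p(\sqrt n)$. Also,
$$n^{-1}\bar V^T\mathbf E^T\mathbf E\bar V=\bar V^T\Psi\bar V+O_p(n^{-1/2}),\qquad\|V^T\Psi v\|\le\delta.$$
By A2 and Assumption C, the Gram matrix of $[\mathbf X_J,\mathbf F,\mathbf EV]$ is thus at least $nI/(2M)$ with probability tending to one. Since
$$\Xi=\mathbf F(I-D^{-1})^{1/2}+\mathbf EVD^{-1/2},$$
the matrix $[\mathbf X_J,\Xi]$ equals $[\mathbf X_J,\mathbf F,\mathbf EV]$ times a matrix with orthonormal columns. Its Gram matrix has the same lower bound. This bound passes to the block $\Xi^T\Xi$ and to its Schur complement $nS_{XX}$.

On this event, $\|\mathbf P_*u\|\le\sqrt{2M/n}\,\|\Xi^Tu\|$ for all $u$. The displays above give $\|\Xi^Tg\|=O_p(\sqrt n+n\delta/\sqrt{s_r})$, which proves the bound on $\mathbf P_*g$. By B2 and A3, $[\mathbf X_J,\Xi]^T\boldsymbol\varepsilon=O_p(\sqrt n)$, so $\|\mathbf P_*\boldsymbol\varepsilon\|=O_p(1)$. The last assertion now follows from
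$$S_{XY}-S_{XX}\boldsymbol\beta_J=n^{-1}\mathbf X_J^T(I-\mathbf P_*)\{\boldsymbol\varepsilon+(v^T\boldsymbol\eta)g\}.\qquad∎$$

**Lemma 4.** *Let $a$ be a column of $\mathbf X_J$, and let $b$ be such a column or $\mathbf Y$. Under Assumptions A to C,*
$$\hat R_l=n^{-1}\omega_l\,a^T(\omega_l-A)^{-1}b+O_p(n^{-1/2}),\qquad l=1,\ldots,2k+1.$$

*Proof.* Write $\zeta=\zeta_l$ and $\omega=\omega_l$. The norms of $a$, $b$ and $g$ are $O_p(\sqrt n)$.

*An independent noise matrix.* With $\mathbf P_0=I-\bar V\bar V^T$,
$$\mathbf Z\mathbf Z^T=dA+gg^T+\mathbf E\mathbf P_0\mathbf E^T.$$
Gaussian regression gives
$$\mathbf E\mathbf P_0=\tilde{\mathbf E}+\mathbf E\bar VC_0,\qquad C_0=(\bar V^T\Psi\bar V)^{-1}\bar V^T\Psi\mathbf P_0.$$
Since $\bar V^T\mathbf P_0=0$, we have $\|C_0\|\le M\delta$. The rows of $\tilde{\mathbf E}$ are i.i.d. centered normal with covariance at most $MI$. They are independent of $\mathcal H=\mathcal G\vee\sigma(\mathbf E\bar V)$. By B1, the quantities $a,b,g,\mathbf ZV$ are $\mathcal H$-measurable.

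Put $W=\tilde{\mathbf E}\tilde{\mathbf E}^T$. Since $\|\tilde{\mathbf E}C_0^T\|_F=O_p(\delta\sqrt n)$ and $\|\mathbf E\bar V\|_F=O_p(\sqrt n)$, we have $\|\mathbf E\mathbf P_0\mathbf E^T-W\|=O_p(n\delta)$. Define $N=(W-\ell_nI)/d$ and $K=A+gg^T/d$. As $d\ge\sqrt{nq}$, Assumption A2 gives
$$\|H-N-K\|=O_p(\delta\sqrt{n/q})=O_p(n^{-1/2}).\tag{6.1}$$
The resolvents of $H$ and $N+K$ at $\zeta$ thus differ by $O_p(n^{-1/2})$ in norm. Those of $N+K$ and $N$ differ by a matrix of rank at most $k+1$ and norm at most one. Therefore
$$n^{-1}\operatorname{tr}(\zeta-N)^{-1}=\omega^{-1}+O_p(n^{-1/2}).$$

*Removing $N$.* Choose an $\mathcal H$-measurable matrix $U$ with $k+3$ orthonormal columns, whose span contains $a,b,g$ and the columns of $\mathbf ZV$. Then $K=UK_0U^T$ with $K_0$ real symmetric. Put
$$G_0=U^T(\zeta-N)^{-1}U,\qquad G_1=U^T(\zeta-N-K)^{-1}U.$$
The bound in Lemma 2(ii) is uniform in $\ell$ and $d$, so it applies to their random values here. Together with Lemma 1(i), it gives $G_0^{-1}=\omega I+O_p(n^{-1/2})$.

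The resolvent identity reads $G_1=G_0+G_0K_0G_1$, so $G_1=(G_0^{-1}-K_0)^{-1}$. Consequently,
$$G_1-(\omega-K_0)^{-1}=G_1(\omega I-G_0^{-1})(\omega-K_0)^{-1}=O_p(n^{-1/2}).$$
Here the two outer factors have norm at most one, however large $K_0$ is. With (6.1), this yields
$$n^{-1}a^T(\zeta-H)^{-1}b=n^{-1}a^T(\omega-K)^{-1}b+O_p(n^{-1/2}).$$

*Removing $g$.* We have
$$a^T\{(\omega-K)^{-1}-(\omega-A)^{-1}\}b=d^{-1}\{a^T(\omega-A)^{-1}g\}\{g^T(\omega-K)^{-1}b\}.$$
The last factor is $O_p(n)$. Since $A(I-\mathbf P_*)=0$, Lemma 3 gives
$$|a^T(\omega-A)^{-1}g|\le|a^Tg|+2\|a\|\|\mathbf P_*g\|=O_p(\sqrt n+n\delta).$$
After division by $n$, the difference is $O_p(q^{-1/2}+\delta\sqrt{n/q})=O_p(n^{-1/2})$. Multiplying by the bounded number $\omega$ completes the proof. ∎

*Proof of Theorem 1.* The matrix $\mathbf Z\mathbf Z^T$ is the sum of $\mathbf E(I-VV^T)\mathbf E^T$ and a positive semidefinite matrix of rank at most $k$. By Weyl's inequalities and Lemma 2(i), $d\le C\sqrt{nq}$ with probability tending to one. By Lemma 3, the nonzero eigenvalues $\kappa_1\ge\cdots\ge\kappa_r$ of $A$ then satisfy, with probability tending to one,
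$$\kappa_i\ge\frac{ns_i}{2Md}\ge c\,s_i\sqrt{n/q}.$$
Let $o_i$ be corresponding orthonormal eigenvectors. For $a,b$ as in Lemma 4,
$$\frac\omega n\,a^T(\omega-A)^{-1}b=S(a,b)+\sum_{i=1}^r\frac{\omega}{\omega-\kappa_i}\,\frac{(a^To_i)(o_i^Tb)}n=\frac{P(\omega)}{Q(\omega)}.$$
Here $Q(\omega)=\prod_i(1-\omega/\kappa_i)$, and $P$ is real of degree at most $r$ with $P(0)=S(a,b)$. The nodes are bounded, so $|Q|_*^2\le C\Pi_n$. Lemmas 1 and 4 give
$$\hat S(a,b)-S(a,b)=O_p(\Pi_n/\sqrt n).$$
As $\rho_n\to0$, Lemma 3 shows that $\|\hat S_{XX}^{-1}\|\le4M$ with probability tending to one. Lemma 3 and A3 also give $\hat S_{XY}-\hat S_{XX}\boldsymbol\beta_J=O_p(\rho_n)$. The theorem follows. ∎

The lower bound rests on the next lemma. It replaces a mixture of weak-factor designs by a design with no factors, in which their whole effect appears in the conditional covariance of one variable.

Fix $h\ge1$. For an $n\times q$ matrix $\mathbf Z$, let $\xi_1,\ldots,\xi_n$ be the eigenvalues of $\mathbf Z\mathbf Z^T/q-I$, and put
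$$\Omega=\{\max_t|\xi_t|\le40\sqrt{n/q}\}.$$
Given positive numbers $\sigma$ and $u_i,w_i$ for $i\le h$, put $D_u=\operatorname{diag}(u_i)$, $\gamma_i=\sqrt{w_i/u_i}$, and
$$T=\{B\in\mathbb R^{q\times h}:\tfrac12D_u^{-1}\preceq I-B^TB\preceq2D_u^{-1}\},\qquad\varphi(\xi)=\sigma^2+\sum_{i=1}^hw_i\frac{1+\xi}{1-u_i\xi}.$$

**Lemma 5.** *There are $c_0\in(0,1/80]$ and $n_0$, depending only on $h$, such that the following holds. If $n\ge n_0$ and $2\le u_i\le c_0\sqrt{q/n}$ for all $i$, there is a prior $\pi$ on $T$ for which these two laws of $(\mathbf Z,\mathbf x^\circ)$ are within $1/10$ in total variation.*

*(a) Draw $B\sim\pi$, and draw the rows of $\mathbf Z$ independently from $N(0,(I-BB^T)^{-1})$. Set $\mathbf x^\circ=\mathbf ZB\gamma+\sigma\boldsymbol\nu$, with independent $\boldsymbol\nu\sim N(0,I_n)$.*

*(b) Draw $\mathbf Z$ with i.i.d. standard normal entries, conditioned on $\Omega$. Given $\mathbf Z$, draw $\mathbf x^\circ\sim N(0,\varphi(\mathbf Z\mathbf Z^T/q-I))$.*

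*Proof.* On $\Omega$ we have $|u_i\xi_t|\le1/2$ and $|\xi_t|\le1/4$. Define a law $\mathbb Q$ of $(\mathbf Z,B)$ by drawing $\mathbf Z$ as in (b), and then independent columns
$$B_i\sim N(0,\Gamma_i),\qquad\Gamma_i=\{q(1+1/u_i)I-\mathbf Z^T\mathbf Z\}^{-1}.$$
The eigenvalues of $\Gamma_i$ are $u_i/\{q(1+u_i)\}$, repeated $q-n$ times, and $u_i/\{q(1-u_i\xi_t)\}$ for $t\le n$. Hence
$$\sigma^2I+\sum_i\gamma_i^2\mathbf Z\Gamma_i\mathbf Z^T=\varphi(\mathbf Z\mathbf Z^T/q-I).$$
Under $\mathbb Q$, the formula $\mathbf x^\circ=\mathbf ZB\gamma+\sigma\boldsymbol\nu$ therefore produces law (b).

The density of $\mathbb Q$ is proportional to $1_\Omega\,e^{\chi}\mu$, where
$$\chi=\frac12\sum_{i,t}\log(1-u_i\xi_t),\qquad\mu=\exp\Big\{-\frac12\operatorname{tr}[\mathbf Z(I-BB^T)\mathbf Z^T]-\frac q2\sum_i(1+1/u_i)\|B_i\|^2\Big\}.$$
Let $\mathbb P$ have density proportional to $1_T\,\mu$. This is integrable, because $T$ is compact and $I-BB^T$ is positive definite on $T$. Let $\pi$ be the marginal law of $B$ under $\mathbb P$. Then the same formula for $\mathbf x^\circ$ produces law (a) under $\mathbb P$. It remains to compare $\mathbb P$ and $\mathbb Q$, which takes three estimates.

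First, let $B\in T$ and $\Sigma=(I-BB^T)^{-1}$. All but $h$ eigenvalues of $\Sigma$ equal one. If $2hc_0\le1$, then $h\|\Sigma\|\le\sqrt{q/n}$, so $|\operatorname{tr}\Sigma-q|\le\sqrt{nq}$ and $\|\Sigma\|_F^2\le2q$. Lemma 2(i) gives $\mathbb P(\Omega^c)\le2e^{-n}$. The same bound holds for a standard normal matrix.

Second, on $\Omega$ the eigenvalues of $\Gamma_i$ give
$$\Big|u_i(1-\operatorname{tr}\Gamma_i)-\frac{u_i}{1+u_i}\Big|\le\frac{2nu_i^2}q\le2c_0^2,\qquad\operatorname{tr}\Gamma_i^2\le\frac2q.$$
Under $\mathbb Q$ and given $\mathbf Z$, the mean of $D_u^{1/2}(I-B^TB)D_u^{1/2}$ is thus diagonal, with entries in $[0.66,1.01]$. Each entry has conditional variance at most $4\max_iu_i^2/q\le4/n$. Chebyshev's inequality gives $\mathbb Q(T^c)\le C/n$.

Third, on $\Omega$ we have $\chi=\sum_t\phi(\varsigma_t)$, where the $\varsigma_t$ are the singular values of $\mathbf Z$ and
$$\phi(x)=\frac12\sum_i\log\{1-u_i(x^2/q-1)\}.$$
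On the interval of singular values allowed by $\Omega$, $|\phi'|\le3hc_0/\sqrt n$. Extend $\phi$ continuously by constants outside that interval. The vector of singular values is a 1-Lipschitz function of the matrix in Frobenius norm, so the extended $\chi$ is $3hc_0$-Lipschitz. Let $\bar\chi$ be its mean for a standard normal matrix. For such a matrix, Gaussian concentration gives $Ee^{-2(\chi-\bar\chi)}\le e^{18h^2c_0^2}$, and Jensen's inequality gives $Ee^{-(\chi-\bar\chi)}\ge1$. Since $\Omega$ has probability at least $1/2$,
$$E_{\mathbb Q}|e^{-(\chi-\bar\chi)}-1|\le2(e^{18h^2c_0^2}-1)^{1/2}.$$

The density of $\mathbb P(\cdot\mid\Omega)$ with respect to $\mathbb Q$ is proportional to $L=1_Te^{-(\chi-\bar\chi)}$. The total variation distance between these two laws is at most $E_{\mathbb Q}|L-1|$. Hence
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le2e^{-n}+C/n+2(e^{18h^2c_0^2}-1)^{1/2}.$$
This is at most $1/10$ for small $c_0$ and large $n$. ∎

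*Proof of Theorem 2.* It suffices to find two priors on $\mathcal P(s,\delta)$ such that:

- $\beta_j$ is constant under each, and its two values differ by at least $2c\min(1,\rho_n)$;
- the two marginal laws of the data are within $1/4$ in total variation.

Indeed, the two error probabilities in (i) then sum to at least $3/4$. An interval as in (ii) contains both values with probability at least $3/4+1/2-1=1/4$ under the first marginal law.

Write $x_t=x_{tj}$. Let the other retained predictors be independent standard normal with zero coefficients. Put $q'=q-r$, and let $\mathbf Z'$, with rows $z_t'^T$, consist of the last $q'$ columns of $\mathbf Z$. We use Pinsker's inequality and the bound
$$\mathrm{KL}\{N(0,\Sigma_1),N(0,\Sigma_2)\}\le2\|\Sigma_1-\Sigma_2\|_F^2\quad\text{for }\Sigma_1,\Sigma_2\succeq I/2.\tag{6.2}$$
The bound holds because the symmetrized divergence equals $\frac12\operatorname{tr}\{(\Sigma_1-\Sigma_2)(\Sigma_2^{-1}-\Sigma_1^{-1})\}$. We construct one pair of priors for each term of (1.3), and use the pair with the larger separation.

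**The product term.** Take $c_0$ that works in Lemma 5 for all $h\le r$. Call $i$ *weak* if $2\cdot4^rs_i\le c_0\sqrt{q'/n}$, and let $h$ be the number of weak indices. The other indices contribute a bounded factor to $\Pi_n$.

For each index $i$ that is not weak, set $z_{ti}=\sqrt{s_i-1}\,f_{ti}+e_{ti}$. Let the rest of the first $r$ columns be standard normal. These $r$ columns are independent of all other data, and have the same law under both priors.

For $\Delta\in(0,1]$ and weak $i$, set
$$u_i=4^{r-i+1}s_i,\qquad u_i'=(1+\Delta)u_i.$$
Let $\mathcal U$ be the set of these $2h$ numbers, and define
$$\varrho(\xi)=\prod_{u\in\mathcal U}\frac{(1+u)\xi}{1-u\xi}.$$
Since $\varrho(-1)=1$, partial fractions for $\varrho(\xi)/(1+\xi)$ give
$$\varrho(\xi)=1+\sum_{u\in\mathcal U}c_u\frac{1+\xi}{1-u\xi},\qquad c_u=\prod_{\tilde u\in\mathcal U\setminus\{u\}}\frac{1+\tilde u}{u-\tilde u}.\tag{6.3}$$
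Numbers from different pairs $\{u_i,u_i'\}$ differ by a factor of at least two. Each other pair therefore contributes to $c_u$ two factors of equal sign and of modulus at most 4. The partner of $u$ contributes a factor of modulus at most $4/\Delta$, which is negative for $u=u_i$ and positive for $u=u_i'$. It follows that
$$w_i=-\Delta c_{u_i},\qquad w_i'=\Delta c_{u_i'}$$
lie in $(0,16^r]$. Put $\sigma^2=1+r16^r$ and $\sigma'^2=\sigma^2+\Delta$. By (6.3), the functions $\varphi$ and $\varphi'$ built from the unprimed and primed parameters satisfy
$$\varphi'-\varphi=\Delta\varrho.$$

For each parameter set, generate $(\mathbf Z',\mathbf x^\circ)$ by Lemma 5(a), with $q'$ in place of $q$. If $h=0$, take $\mathbf Z'$ standard normal and $\mathbf x^\circ=\sigma\boldsymbol\nu$, so that no approximation is needed. Draw $y_t$ independently from $N(0,1)$, and set $x_t=x_t^\circ+y_t$.

We check that each $B\in T$ gives a member of $\mathcal P(s,0)$. Put
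$$\Lambda_B=B(I-B^TB)^{-1/2},\qquad\lambda=(I-B^TB)^{-1/2}\gamma.$$
Then
$$\operatorname{Cov}(z_t')=I+\Lambda_B\Lambda_B^T,\qquad\operatorname{Cov}(z_t',x_t)=\Lambda_B\lambda,\qquad\operatorname{Var}(x_t)=\|\lambda\|^2+(1+\sigma^2-\|\gamma\|^2).$$
So $(x_t,z_t')$ follows a factor model with $\Psi=I$. The loading of $x_t$ satisfies $\|\lambda\|^2\le2\sum_iw_i$, and its idiosyncratic variance lies in $[2,1+\sigma^2]$. The weak strengths are the eigenvalues of $(I-B^TB)^{-1}$, which lie in the intervals $[s_i,4^{r+1}s_i]$. Sorting all $r$ strengths preserves these bounds. Finally,
$$y_t=\frac{x_t-z_t'^TB\gamma}{1+\sigma^2}+\varepsilon_t,$$
where $\varepsilon_t$ is independent of the predictors and has variance $\sigma^2/(1+\sigma^2)$. Since $\|B\gamma\|\le\|\gamma\|$, all the conditions of $\mathcal P(s,0)$ hold for large $M$. The same checks apply to the primed parameters.

The two values of $\beta_j$ are $1/(1+\sigma^2)$ and $1/(1+\sigma^2+\Delta)$. They differ by at least a constant times $\Delta$.

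The two laws in Lemma 5(b) have the same marginal for $\mathbf Z'$. On $\Omega$ we have $\varphi(\xi_t),\varphi'(\xi_t)\ge1$ and
$$|\varrho(\xi_t)|\le\prod_{u\in\mathcal U}160u\sqrt{n/q'}\le C/\Pi_n.$$
By (6.2), their divergence is at most $Cn\Delta^2/\Pi_n^2$. Take $\Delta=c_1\min(1,\Pi_n/\sqrt n)$, with $c_1$ so small that their total variation distance is at most $1/20$. By Lemma 5, the two laws of the data are then within $1/10+1/20+1/10=1/4$.

**The term $\delta/\sqrt{s_r}$.** Let $z_t\sim N(0,\Sigma)$ with
$$\Sigma=\operatorname{diag}(1+s_1,\ldots,1+s_r,1,\ldots,1).$$
Draw an independent vector $v$ that vanishes in its first $r$ coordinates and is $N(0,I/q')$ in the others. Put $\tau=c_2\delta/\sqrt{s_r}$, with $c_2\le1/8$. Writing $\iota_i$ for the $i$th coordinate vector, let $\Lambda$ have columns
$$\Lambda_i=\sqrt{s_i}\,\iota_i\quad(i<r),\qquad\Lambda_r=\sqrt{s_r}\,\iota_r+\tau v.$$
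Set $\Psi=\Sigma-\Lambda\Lambda^T$. If $\|v\|\le2$, then $\|\Psi-I\|\le2c_2\delta+4\tau^2\le\delta/2$, and the strengths lie in $[s_i,3s_i]$.

With independent standard normal $\nu_t,\nu_t'$, define
$$x_t=z_t^T\Sigma^{-1}\Lambda_r+2\nu_t,\qquad y_t=\pm(z_t^Tv-\tau\nu_t/2+\nu_t').$$
The sign distinguishes the two priors. For $\|v\|\le2$ we have $\operatorname{Cov}(z_t,x_t)=\Lambda_r$ and $\operatorname{Var}(x_t)\in[4,6]$. Thus $x_t$ can be represented as $f_{tr}$ plus independent noise with variance in $[3,5]$. Substituting $\nu_t=(x_t-z_t^T\Sigma^{-1}\Lambda_r)/2$ shows that $\beta_j=\mp\tau/4$ and that $\boldsymbol\eta$ is bounded. So these models belong to $\mathcal P(s,\delta)$.

First leave $v$ unrestricted, and condition on $\mathbf Z$. Subtract $\sqrt{s_r}z_{tr}/(1+s_r)$ from $x_t$. Rotate the resulting vector and $\mathbf Y$ into an eigenbasis of $\mathbf Z'\mathbf Z'^T/q'$, whose eigenvalues we write as $1+\xi_t$. This gives independent centered normal pairs with covariance matrices
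$$\begin{pmatrix}4+\tau^2(1+\xi_t)&\pm\tau\xi_t\\ \pm\tau\xi_t&2+\xi_t+\tau^2/4\end{pmatrix}.$$
These matrices are at least $I/2$, because the part contributed by $(\nu_t,\nu_t')$ is. Since $E\sum_t\xi_t^2=n(n+1)/q'$, (6.2) bounds the divergence between the two data laws by
$$C\tau^2n^2/q\le Cc_2^2.$$
Conditioning the priors on $\|v\|\le2$ changes each law by $o(1)$ in total variation. For small $c_2$ and large $n$ the distance is at most $1/4$, while the separation is $\tau/2$. ∎

*Proof of Theorem 3.* By independence, the conditional probability of noncoverage is a weighted average, over sets $J$ containing $j$, of the noncoverage probabilities for fixed $J$. Apply Theorem 1 along the sequence of pairs $(J,j)$ at which the latter probability is largest. ∎

*Proof of Theorem 4.* The hypothesis implies $q/n\to\infty$. Since $\Psi=I$, the matrix $W=\mathbf E\mathbf P_0\mathbf E^T$ is standard Wishart with $q_0=q-r-1$ degrees of freedom, and it is independent of $\mathbf X_J$. Moreover,
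$$\|\mathbf X\mathbf X^T-W\|=O_p(ns_1)=o_p(\sqrt{nq}).$$
Bai and Yin (1988) show that the empirical spectral distribution of $(W-q_0I)/\sqrt{nq_0}$ converges to the semicircle law when $n\to\infty$ and $q_0/n\to\infty$.

Let $a$ be a column of $\mathbf X_J$, and consider the spectral measure of $(\mathbf X\mathbf X^T-q_0I)/\sqrt{nq_0}$ at the vector $a/\|a\|$. By Lemma 2(ii) and the last display, its Stieltjes transform converges in probability to that of the semicircle law at every $\zeta$ with $\operatorname{Im}\zeta\ge1$. The measure therefore converges weakly in probability to that law. The limit has no atoms, so the largest atom of the measure tends to zero in probability.

Hence $\|\hat{\mathbf P}a\|=o_p(\sqrt n)$, and both $\mathbf X_J^T\hat{\mathbf P}\mathbf X_J/n$ and $\mathbf X_J^T\hat{\mathbf P}\mathbf Y/n$ tend to zero in probability. Assumption C completes the proof. ∎
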